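# Nonparametric Inference for the AFROC Curve without Lesion Locations When True and False Positive Counts Are Conditionally Independent

Claude

*Autonomous unpublished manuscript*

**Summary.** Free-response analysis ordinarily requires a gold standard that labels every mark as a true or a false positive. We show that the alternative free-response (AFROC) curve of a single reader can be recovered without these labels. The main assumption is that, given the number of lesions, the two kinds of marks have independent counts, and neither count affects the marginal score distribution of the other kind. Scores may be dependent within a subject, and false positives may behave differently on positive and negative subjects.

If only disease status is known, we require binomial detection with probability $p>1/2$ and some subjects with one lesion. If lesion numbers are known, detections may be dependent, and it suffices that the reader finds all lesions more often than not. Both cases need a mild condition on the false positive count. We obtain explicit, jointly asymptotically normal estimators of the curve, its area, and the lesion localization fraction at a fixed false positive fraction. They are semiparametrically efficient at laws with independent scores and full support.

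For binomial detection and Poisson false positives with arbitrary subject effects, the optimal rate from $K_1$ positive subjects is $K_1^{-\min(p,1/2)}$, up to logarithmic factors. Finally, under the initial-detection-and-candidate-analysis model, the curve is identified with no gold standard at all if and only if the false positive intensities of the two groups differ.

## 1. Introduction

In a free-response study, a reader marks suspicious locations on each image and gives each mark a confidence score. Accuracy is displayed by the free-response receiver operating characteristic (FROC) curve (Bunch et al., 1977) or by the AFROC curve (Chakraborty and Winter, 1990). Sun, Liu and Zhou (2025) distinguish three targets: the curve, summary indices such as its area (AUC), and the lesion localization fraction (LLF) at a fixed false positive fraction (FPF). They treat all three under a parametric version of the initial-detection-and-candidate-analysis (IDCA) model of Edwards et al. (2002). They leave dependent scores and nonparametric theory for future work.

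Their method, like the empirical method (Bandos et al., 2009), starts by matching every mark to the true lesion locations. This step is expensive, and their trial used a panel of three experts. Disease status, and sometimes the number of lesions, can instead be taken from clinical records. It is not obvious that such data say anything about localization. One might subtract the marks seen on negative subjects from those seen on positive subjects, but the data of Sun et al. show why this fails. Their device averaged 0.775 false positives on positive subjects and only 0.272 on negative subjects.

Existing methods for missing labels need more information or stronger models. Latent class methods use several tests, and nonparametric identification in one population generally needs three (Hui and Walter, 1980; Hall and Zhou, 2003). The search model of Chakraborty (2017) can be fitted to subject-level ratings and then predicts a FROC curve, but it assumes normal scores and the same false positive process in both groups. Blum and Kalai (1998) and Oliveira and Saporito (2026) learn about individual items from labels attached to groups of items. They take the distribution within each class to be the same across groups. We know of no nonparametric identification result for a single reader whose false positives on positive subjects have an unknown distribution of their own.

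In this article we give such a result and the corresponding inference theory. The idea is that lesions produce zeros of the probability generating function of the total number of marks. The positions of the zeros give the detection probability, and the residues at the zeros give the LLF curve. Under the assumptions of Section 2, this yields four results.

1. The AFROC curve is identified without lesion locations. All three targets have explicit root-$K_1$ estimators, and the bootstrap is consistent (Theorems 1 and 2).
2. The estimators are efficient at laws with independent scores and full support (Theorem 3). Under the IDCA model with one lesion per subject and $p>1/2$, omitting annotation multiplies the variance for $p$ by exactly $\exp(\lambda_2/p^2)$. Here $\lambda_2$ is the mean number of false positives on a positive subject.
3. The value $p=1/2$ is a true threshold. With binomial detection and Cox process false positives, the curve is still identified below it, but the optimal rate is $K_1^{-p}$ up to logarithms (Theorem 4).
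4. Under the IDCA model, disease status is unnecessary for identification exactly when the false positive intensities of the two groups differ (Theorem 5).

Several ingredients have precedents. Splitting a generating function by the location of its zeros is the idea of Wiener–Hopf factorization. Our characterization of $p$ resembles the efficiency of a photon source defined by Berry and Lvovsky (2010). Alternating weights on counts go back to Good and Toulmin (1956). Theorem 4 uses the complex-analytic approach of Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019), and the latter find the same exponent for species extrapolation. They evaluate a generating function at a known point, whereas here the point is an unknown zero.

Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 computes the cost of omitting annotation, and Section 5 discusses limitations. Proofs are in the appendices.

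## 2. Notations and Model Assumptions

### 2.1 Notations

There are $K_1$ positive and $K_2$ negative subjects. We omit subject indices when possible.

A positive subject has $t\ge1$ lesions. The reader makes $D\le t$ true positive (TP) marks with scores $Y_1,\dots,Y_D$, and $n$ false positive (FP) marks with scores $X^*_1,\dots,X^*_n$. For $\zeta\in[-\infty,\infty)$, let $D(\zeta)$ and $n(\zeta)$ count the TP and FP scores above $\zeta$. A negative subject has $m$ marks. Its largest score is $M$, with $M=-\infty$ if $m=0$. Define
$$
LLF(\zeta)=\frac{E\,D(\zeta)}{E\,t},\qquad FPF(\zeta)=P(M>\zeta),\qquad p=LLF(-\infty).
$$
The AFROC curve plots $LLF$ against $FPF$. With the usual linear extension to $(1,1)$, its area is
$$
AUC=E\,\ell(M),\qquad \ell(\zeta)=LLF(\zeta)\ \text{ for finite }\zeta,\qquad \ell(-\infty)=(1+p)/2 .
$$
We write $LLF_q=LLF(\zeta_q)$, where $FPF(\zeta_q)=q$.

On a positive subject we observe only the unordered collection of all scores. Equivalently, we observe $N(\zeta)=D(\zeta)+n(\zeta)$ for every $\zeta$, including $N=D+n$. We consider two designs.

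- **Design I.** Disease status is known, and $t$ is not observed.
- **Design II.** Disease status and $t$ are known.

For complex $u$ with $|u|<1$, let
$$
\Psi(u)=E(u^N),\qquad \Phi(u,\zeta)=E\{N(\zeta)u^{N-1}\}.
$$
A term such as $N(\zeta)u^{N-1}$ is zero when the count is zero. Let $\Psi_t$ and $\Phi_t$ be the versions conditional on $t$. The unobserved counts have generating functions $Q_t(u)=E(u^D\mid t)$ and $\varphi_t(u)=E(u^n\mid t)$.

### 2.2 Model Assumptions

Conditions on $t$ refer to values of positive probability. Both designs use the first two assumptions.

$\mathbf{B}_1$: Subjects are independent, and identically distributed within each group. The lesion number is bounded. No fixed value occurs as a score with positive probability.

$\mathbf{B}_2$: Given $t$, the counts $D$ and $n$ are independent. Moreover, $E\{D(\zeta)\mid t,D,n\}$ does not depend on $n$, and $E\{n(\zeta)\mid t,D,n\}$ does not depend on $D$.

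Design I also uses the next two.

$\mathbf{B}_3$: Given $t$, $D$ is binomial$(t,p)$ with $0<p<1$. There is one distribution function $G$ such that $E\{D(\zeta)\mid t,D\}=D\{1-G(\zeta)\}$.

$\mathbf{B}_4$: We have $p>1/2$ and $\pi_1=P(t=1)>0$. Each $\varphi_t$ is positive on $[u_0,0]$, where $u_0=1-1/p$.

Design II replaces $\mathbf{B}_3$ and $\mathbf{B}_4$ by the following.

$\mathbf{B}_5$: For some $r<1$ and each $t$, $Q_t$ has $t$ zeros in $|u|<r$, counted with multiplicity, and $\varphi_t$ has none in $|u|\le r$.

The conditions on zeros follow from simple conditions on the counts.

**Lemma 1.** *Consider the following conditions, given $t$.*

*(i) The law of $n$ has $P(n=0)\ge1/2$, or has a nonincreasing probability function, or is infinitely divisible.*

*(ii) The law of $D$ has $P(D=t)>1/2$, or has a strictly increasing probability function on $\{0,\dots,t\}$, or is that of a sum of $t$ independent Bernoulli variables with means above $1/2$.*

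*If (i) and (ii) hold for each $t$, then $\mathbf{B}_5$ holds. If $p>1/2$, the positivity in $\mathbf{B}_4$ holds under (i), and also for every mixed Poisson law.*

By the *IDCA model* we mean the following special case. Given $t$, $D$ is binomial$(t,p)$ with $0<p<1$, and $n$ is an independent Poisson$(\lambda_2)$ variable. The count $m$ is Poisson$(\lambda)$. Given the counts, all scores are independent. Their distributions are continuous but otherwise unspecified: $G$ for TP marks, $F^*$ for FP marks on positive subjects, and $F$ on negative subjects.

With $p>1/2$, this model satisfies $\mathbf{B}_2$, $\mathbf{B}_3$ and $\mathbf{B}_5$, and it satisfies $\mathbf{B}_4$ if $\pi_1>0$. Our assumptions are much weaker. They restrict only the marginal distributions of scores, so scores within a subject may be arbitrarily dependent. The FP count and scores may depend on $t$, and they need have no relation to the marks on negative subjects. In Design II, detections may be dependent and accuracy may vary with $t$.

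## 3. Main Results

### 3.1 Identification of the Curve

Negative subjects identify $FPF$ directly, so the problem is to recover $LLF$.

**Theorem 1.** *(a) Under $\mathbf{B}_1$ to $\mathbf{B}_4$, $u_0$ is the largest zero of $\Psi$ in $(-1,0]$. It is simple, and*
$$
p=\frac1{1-u_0},\qquad LLF(\zeta)=\frac{\Phi(u_0,\zeta)}{(1-u_0)\Psi'(u_0)}. \tag{1}
$$
*(b) Under $\mathbf{B}_1$, $\mathbf{B}_2$ and $\mathbf{B}_5$, $\Psi_t$ has exactly $t$ zeros in $|u|\le r$, and*
$$
LLF(\zeta)=\frac{E\,R_t(\zeta)}{E\,t},\qquad R_t(\zeta)=\frac1{2\pi \mathrm i}\oint_{|u|=r}\frac{\Phi_t(u,\zeta)}{(1-u)\Psi_t(u)}\,du. \tag{2}
$$
*Thus the AFROC curve is identified in Design I under (a), and in Design II under (b).*

The proof is in Appendix A. The integral in (2) is the sum of the residues at the $t$ zeros of smallest modulus, so $r$ need not be known.

In Design II, under $\mathbf{B}_1$ and $\mathbf{B}_2$, it is therefore enough that $P(D=t\mid t)>1/2$ and $P(n=0\mid t)\ge1/2$. The strict inequality cannot be relaxed. Indeed, let $t=1$ and let $D$ and $n$ be independent Bernoulli$(1/2)$ variables. Exchanging the TP and FP score distributions then leaves the observed law unchanged.

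### 3.2 Asymptotic Property of the Estimators

Replace expectations by averages over positive subjects. In Design I, let $\hat u$ be the largest zero of $\sum_i u^{N_i}$ in $(-1,0]$, and set
$$
\hat p=\frac1{1-\hat u},\qquad \widehat{LLF}(\zeta)=\hat p\,\frac{\sum_i N_i(\zeta)\,\hat u^{N_i-1}}{\sum_i N_i\,\hat u^{N_i-1}} .
$$
In Design II, let $\hat R_t(\zeta)$ be the sum of the residues of $\hat\Phi_t/\{(1-u)\hat\Psi_t\}$ at the $t$ zeros of $\hat\Psi_t$ of smallest modulus. Set $\widehat{LLF}(\zeta)=\sum_i\hat R_{t_i}(\zeta)/\sum_i t_i$.

These estimators are well defined and real with probability tending to one. Otherwise they may be given any value. Let $\widehat{FPF}$ be the empirical FPF, and let $\hat\zeta_q$ be the empirical $(1-q)$-quantile of the $M_j$. Define $\widehat{AUC}=K_2^{-1}\sum_j\hat\ell(M_j)$ and $\widehat{LLF}_q=\widehat{LLF}(\hat\zeta_q)$.

In Design I, let $\Gamma$ be a small circle about $u_0$, and define
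$$
I(\zeta)=\frac1{2\pi \mathrm i}\oint_\Gamma\left\{N(\zeta)u^{N-1}-u^N\frac{\Phi(u,\zeta)}{\Psi(u)}\right\}\frac{du}{(1-u)\Psi(u)}. \tag{3}
$$
In Design II, let $\rho(\zeta)$ be the integral (3) computed with $\Psi_t$, $\Phi_t$ and $\Gamma=\{|u|=r\}$, and define
$$
I(\zeta)=\{\rho(\zeta)+R_t(\zeta)-t\,LLF(\zeta)\}/E\,t .
$$
In both designs put $\bar I=\int_{\mathbb R}I(\zeta)\,P(M\in d\zeta)+I(-\infty)P(m=0)/2$.

**Theorem 2.** *Assume the conditions of Theorem 1 for the design used, and let $K_1,K_2\to\infty$ with $K_1/K_2$ tending to a positive finite limit. For $LLF_q$, assume also that $0<q<P(m>0)$, and that $LLF$ and $FPF$ are differentiable at $\zeta_q$ with $FPF'(\zeta_q)<0$. Then*
$$
\sup_\zeta\Big|\widehat{LLF}(\zeta)-LLF(\zeta)-\frac1{K_1}\sum_iI_i(\zeta)\Big|=O_P(K_1^{-1}).
$$
*Up to terms of order $o_P(K_1^{-1/2})$,*
$$
\widehat{AUC}-AUC=\frac1{K_1}\sum_i\bar I_i+\frac1{K_2}\sum_j\{\ell(M_j)-AUC\},
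$$
$$
\widehat{LLF}_q-LLF_q=\frac1{K_1}\sum_iI_i(\zeta_q)-\frac{LLF'(\zeta_q)}{FPF'(\zeta_q)}\,\frac1{K_2}\sum_j\{1(M_j>\zeta_q)-q\}.
$$
*After multiplication by $\sqrt{K_1}$, the errors of the processes $\widehat{LLF}$ and $\widehat{FPF}$ and of these indices converge jointly to a centered Gaussian limit. Resampling subjects within each group estimates the limit law consistently.*

The proof is in Appendix B. No moment condition on the number of marks is needed. When the limit is nondegenerate, bootstrap quantiles give confidence intervals for each index and joint confidence sets for several indices, such as $(AUC,p)$.

### 3.3 Efficiency

The estimators use the data only through $\Psi$ and $\Phi$. The next result shows that this loses nothing at a broad class of laws.

**Theorem 3.** *Take as the model all laws satisfying the conditions of Theorem 1 for the design used. Assume the conditions of Theorem 2, and suppose the true law has two further properties.*

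*(i) $P(D=d,n=k\mid t)>0$ for all $0\le d\le t$ and $k\ge0$.*

*(ii) Given $(t,D,n)$, the scores are independent, with mutually absolutely continuous distributions $G$ for TP marks and $F^*$ for FP marks.*

*Then $\widehat{LLF}(\zeta)$, $\widehat{AUC}$ and $\widehat{LLF}_q$ are regular and attain the semiparametric efficiency bound.*

*Under the IDCA model with $\lambda_2>0$, the bound for $p$ in Design I is*
$$
\frac{p^2}{\pi_1^2}\,e^{\lambda_2/p^2}\,E\left\{\Big(\frac{1-p}{p}\Big)^{t}\right\}. \tag{4}
$$
*If $t=1$ almost surely, this equals $p(1-p)e^{\lambda_2/p^2}$.*

The proof is in Appendix C. Properties (i) and (ii) describe the law at which efficiency is evaluated. The estimators do not assume them.

### 3.4 The Optimal Rate and the Threshold at One Half

If $p<1/2$, then $|u_0|>1$ and $u_0^N$ need not be integrable. We determine the resulting loss when false positives are Poisson given an arbitrary subject effect.

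Fix $p_0\in(0,1)$, an integer $\tau\ge1$ and $\kappa\in(0,1/2]$. Let $\mathcal M$ consist of the laws satisfying $\mathbf{B}_1$ to $\mathbf{B}_3$, with $p\ge p_0$ and $t\le\tau$, that also meet two conditions.

- Given $t$, the FP scores form a Cox process. That is, given a random function $\Lambda(\cdot)$, they form a Poisson process with mean number $\Lambda(\zeta)$ above $\zeta$, where $\Lambda=\Lambda(-\infty)<\infty$.
- $P(t=1,\ \Lambda\le1/\kappa)\ge\kappa$.

The law of $\Lambda(\cdot)$ is otherwise unrestricted.

**Theorem 4.** *(a) In Design I there are an estimator and a constant $C$, depending only on $(p_0,\tau,\kappa)$, such that for every law in $\mathcal M$ and every $K_1\ge3$,*
$$
E\sup_\zeta|\widetilde{LLF}(\zeta)-LLF(\zeta)|\le C\,K_1^{-\min(p,1/2)}(\log K_1)^2 .
$$
*If $p_0>1/2$, the logarithmic factor can be removed.*

*(b) For each $p\in[p_0,1/2]$ there are $c>0$ and two sequences of laws in $\mathcal M$, with $t=1$ and detection probabilities $p$ and $p+o(1)$, with the following property. For large $K_1$, every estimator of $LLF(-\infty)$ has mean absolute error at least*
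$$
c\,K_1^{-p}(\log K_1)^{-3}
$$
*under one of the two laws. The same holds for $AUC$ if the negative subjects have a fixed law with $P(m=0)>0$.*

The proof is in Appendix D. The subfamily $\Lambda=0$ gives the usual lower bound of order $K_1^{-1/2}$. Hence the minimax rate on $\mathcal M$ is $K_1^{-\min(p_0,1/2)}$ up to logarithms. In this class, annotation changes only the constant for readers who find more than half of the lesions. For readers who find fewer than half, it changes the rate.

### 3.5 Identification without Disease Status

Now suppose subjects are sampled from a population with unknown prevalence $\omega\in(0,1)$, and only their scores are observed. Under the IDCA model, write $\mu_0=\lambda F$ and $\mu_1=\lambda_2F^*$ for the two FP intensity measures.

**Theorem 5.** *In the IDCA model with bounded $t$ and unknown $\omega\in(0,1)$, the law of one reader's unlabeled scores determines $LLF$ and $FPF$ if and only if $\mu_0\ne\mu_1$. In that case it also determines $\omega$.*

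The proof is in Appendix E. The difference between the groups that defeats subtraction is therefore what makes identification possible here. Theorem 5 concerns identification only, and we do not claim a rate in this setting.

## 4. Numerical Illustration

The numbers in this section come from formula (4). We have not run simulations or analyzed trial data.

With annotated marks, the usual estimator of $p$ has asymptotic variance $p(1-p)/E\,t$ per positive subject. The ratio of (4) to this quantity is the number of unannotated positive subjects that replace one annotated subject.

**Table 1.** Variance ratio $e^{\lambda_2/p^2}$ under the IDCA model with one lesion per subject.

| $p$ | $\lambda_2=0.25$ | $\lambda_2=0.5$ | $\lambda_2=0.775$ | $\lambda_2=1$ |
|---|---|---|---|---|
| 0.9 | 1.36 | 1.85 | 2.60 | 3.44 |
| 0.8 | 1.48 | 2.18 | 3.36 | 4.77 |
| 0.6 | 2.00 | 4.01 | 8.61 | 16.08 |

Sun et al. (2025) report 0.775 false positives and about 1.7 lesions per positive subject. For illustration, take $p=0.9$ and give $t=1,2,3,4$ the probabilities $0.6,0.2,0.1,0.1$. The ratio in Design I is then 7.7. About 920 positive subjects with neither lesion locations nor lesion numbers would estimate $p$ as precisely as 120 annotated ones.

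## 5. Discussion

We have shown that localization accuracy can be estimated without knowing where the lesions are. The method covers the curve, its area and the LLF at a fixed FPF, with no parametric score model and no independence among scores. The estimated curve need not be monotone. Taking running maxima from the right and truncating to $[0,1]$ corrects this without increasing its uniform error.

The main limitation is $\mathbf{B}_2$. Some assumption of this kind is unavoidable, because relabeling true positives as false positives changes $p$ without changing the data. When $t=1$, the effect of a violation is explicit. Let $u_*\in(-1,0)$ be a zero of $\Psi$, and put $p_*=1/(1-u_*)$. Then
$$
\frac{1-p_*}{p_*}=\frac{1-p}{p}\cdot\frac{E(u_*^{\,n}\mid D=0)}{E(u_*^{\,n}\mid D=1)},
$$
provided the denominator is nonzero. The last factor can be varied in a sensitivity analysis or estimated from a small annotated subsample.

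Design I also needs a common detection probability, which Design II does not. Theorem 2 is asymptotic, and its approximation may be poor when few positive subjects have very few marks. Natural next problems are the optimal combination of annotated and unannotated subjects, and the use of several readers to allow a subject effect shared by the TP and FP counts.

## Supporting Information

### Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix $t$, write $\beta_k=P(n=k\mid t)$, and let $|u|<1$. Each condition in (i) gives $\varphi_t(u)\neq0$:

- If $\beta_0\ge1/2$, then $|\varphi_t(u)|\ge\beta_0-|u|(1-\beta_0)>0$.
- If $\beta_k$ is nonincreasing, then $(1-u)\varphi_t(u)=\beta_0-\sum_{k\ge1}(\beta_{k-1}-\beta_k)u^k$ has modulus at least $\beta_0(1-|u|)>0$. This is the Eneström–Kakeya argument.
- An infinitely divisible count, meaning one divisible into nonnegative integer summands, is compound Poisson. Its generating function is the exponential of an analytic function.

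In each case $\varphi_t$ is also positive on $(-1,1)$, by continuity. For a mixed Poisson law, $\varphi_t(u)=E\{e^{-\Lambda(1-u)}\mid t\}>0$ for real $u<1$.

Each condition in (ii) puts all $t$ zeros of $Q_t$ in the open unit disc:

- If $P(D=t\mid t)>1/2$, the leading term dominates the sum of the others on $|u|\ge1$.
- If the probabilities increase strictly, the coefficients of $u^tQ_t(1/u)$ remain nonincreasing when $u$ is replaced by $(1+\epsilon)u$ for small $\epsilon>0$. The argument above shows that $u^tQ_t(1/u)$ has no zero in $|u|<1+\epsilon$.
- For Bernoulli means $p_s>1/2$, the zeros are $1-1/p_s\in(-1,0]$.

Since $t$ is bounded, a common $r<1$ exists. ∎

**Proof of Theorem 1.** Put
$$
A_t(u,\zeta)=E\{D(\zeta)u^{D-1}\mid t\},\qquad B_t(u,\zeta)=E\{n(\zeta)u^{n-1}\mid t\}.
$$
Then $A_t$ is a polynomial in $u$ of degree at most $t-1$, and $B_t$ is analytic in the unit disc. Write
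$$
N(\zeta)u^{N-1}=D(\zeta)u^{D-1}u^n+u^D\,n(\zeta)u^{n-1}.
$$
Conditioning on $(t,D,n)$ and using $\mathbf{B}_2$ gives
$$
\Psi_t=Q_t\varphi_t,\qquad \Phi_t=A_t\varphi_t+Q_tB_t. \tag{5}
$$

(a) Under $\mathbf{B}_3$, we have $LLF=p(1-G)$, $Q_t=(1-p+pu)^t$ and $A_t=(1-G)Q_t'$. Hence
$$
\begin{aligned}
\Psi(u)&=E\{(1-p+pu)^t\varphi_t(u)\},\\
\Phi(u,\zeta)&=E\{t\,LLF(\zeta)(1-p+pu)^{t-1}\varphi_t(u)+(1-p+pu)^tB_t(u,\zeta)\}.
\end{aligned}\tag{6}
$$
The factor $1-p+pu$ vanishes at $u_0$ and is positive to its right. By $\mathbf{B}_4$, $\Psi(u_0)=0$ and $\Psi>0$ on $(u_0,0]$. At $u_0$, only subjects with $t=1$ contribute to $\Psi'$ and $\Phi$:
$$
\Psi'(u_0)=\pi_1p\,\varphi_1(u_0)>0,\qquad \Phi(u_0,\zeta)=\pi_1LLF(\zeta)\,\varphi_1(u_0).
$$
Since $1-u_0=1/p$, this proves (1).

(b) By (5) and $\mathbf{B}_5$, the zeros of $\Psi_t$ in $|u|\le r$ are exactly those of $Q_t$. Also
$$
\Phi_t/\Psi_t=A_t/Q_t+B_t/\varphi_t .
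$$
The second term is analytic on this disc and contributes nothing to the integral. The rational function $A_t/\{(1-u)Q_t\}$ is $O(|u|^{-2})$ at infinity, so its residues sum to zero. Its only possible pole outside the disc is $u=1$, with residue $-A_t(1,\zeta)$. Therefore $R_t(\zeta)=A_t(1,\zeta)=E\{D(\zeta)\mid t\}$, which proves (2). ∎

### Appendix B. Proof of Theorem 2

Numbered results in this appendix are from van der Vaart and Wellner (1996).

**The empirical process.** Let $\mathcal F$ consist of $1(N=0)$ and the functions
$$
f_{k,\zeta}=1(N=k)\,N(\zeta)/k,\qquad k\ge1,\quad \zeta\in[-\infty,\infty).
$$
In Design II, multiply these by the indicators of the values of $t$, and add those indicators to the class.

The functions take values in $[0,1]$. They have disjoint supports for different $k$, and they are monotone and right-continuous in $\zeta$. So $\mathcal F$ is a pointwise measurable VC-subgraph class. A bounded class of this kind is Donsker and satisfies the bootstrap central limit theorem. It also satisfies
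$$
E\,d(\hat P,P)\le CK_1^{-1/2},\qquad\text{where } d(P,\tilde P)=\sup_{f\in\mathcal F}|Pf-\tilde Pf| \tag{7}
$$
and $C$ depends only on the VC index (Theorems 2.5.2, 2.6.7, 2.14.1 and 3.6.1). Here $P$ is the observed law of a positive subject and $\hat P$ is its empirical version.

We have $\Psi(u)=\sum_ku^kP(N=k)$ and $\Phi(u,\zeta)=\sum_k ku^{k-1}Pf_{k,\zeta}$. Hence any two laws satisfy
$$
|\Psi(u)-\tilde\Psi(u)|\le\frac{d(P,\tilde P)}{1-|u|},\qquad
|\Phi(u,\zeta)-\tilde\Phi(u,\zeta)|\le\frac{d(P,\tilde P)}{(1-|u|)^2}. \tag{8}
$$

**The curve.** In Design I, choose $\Gamma$ inside the unit disc and the left half-plane, with no other zero of $\Psi$ on or inside it. Suppose $d(\hat P,P)$ is small. By (8) and Rouché's theorem, $\hat\Psi$ has exactly one zero inside $\Gamma$. It is real because $\hat\Psi$ has real coefficients. Also, $\hat\Psi$ is positive on the real segment from the right end of $\Gamma$ to $0$. This zero is therefore $\hat u$, and
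$$
\widehat{LLF}(\zeta)=\frac1{2\pi \mathrm i}\oint_\Gamma\frac{\hat\Phi(u,\zeta)}{(1-u)\hat\Psi(u)}\,du .
$$
Since $|\Psi|$ is bounded below on $\Gamma$, we have, uniformly in $u\in\Gamma$ and $\zeta$,
$$
\frac{\hat\Phi}{\hat\Psi}-\frac{\Phi}{\Psi}=\frac{\hat\Phi-\hat\Psi\,\Phi/\Psi}{\Psi}+O\{d(\hat P,P)^2\}.
$$
Integration and (7) give the first assertion.

In Design II, apply the same argument within each value of $t$, on the circle $|u|=r$. Rouché's theorem gives exactly $t$ zeros inside. Then $\hat R_t-R_t$ is the average of $\rho$ over subjects with $t$ lesions, up to $O(d^2)$. Linearizing $\sum_i\hat R_{t_i}/\sum_it_i$ gives the stated $I$.

The calculation holds for every small perturbation of $P$ in $\ell^\infty(\mathcal F)$. So in both designs the map from $P$ to $LLF$ is Fréchet differentiable in the uniform norms. By $\mathbf{B}_1$ and bounded convergence, $\zeta\mapsto I(\zeta)$ is continuous in $L^2$. The Gaussian limit therefore has continuous paths, as does that of $\widehat{FPF}$.

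**The indices.** The following maps are Hadamard differentiable.

- The map $(A,H)\mapsto\int A\,dH$, for distribution functions $H$, at an $A$ of bounded variation. Its derivative is $(a,h)\mapsto\int a\,dH+\int A\,dh$ (Lemma 3.9.17).
- The quantile map, at a point where the distribution function has a positive derivative, tangentially to continuous functions (Lemma 3.9.20).
- The map $(A,x)\mapsto A(x)$, at a point where $A$ is differentiable, tangentially to continuous functions. Its derivative is $(a,y)\mapsto a(x)+A'(x)y$, directly from the definition.

Hadamard differentiable maps preserve asymptotic linearity, weak convergence and bootstrap consistency (Theorems 3.9.4 and 3.9.11). The chain rule gives the two remaining expansions and the joint conclusions. ∎

### Appendix C. Proof of Theorem 3

The estimators are Hadamard differentiable functions of the empirical laws, so they are regular and asymptotically linear. Such an estimator is efficient if its influence function lies in the tangent space (van der Vaart, 1998, Section 25.3). The tangent space for negative subjects is unrestricted. It remains to show that the tangent space for positive subjects contains every square-integrable, mean-zero function of the observed data.

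**Paths in the model.** We may perturb the law of $t$ and the law of $n$ given $t$. We may also perturb $p$ in Design I, or the law of $D$ given $t$ in Design II. Small bounded perturbations preserve $\mathbf{B}_4$ and $\mathbf{B}_5$.

We may further multiply the conditional density of the confidence scores by $1+\epsilon S$, with $S$ of one of the following forms and $g$ bounded.

1. $S=1(t=t',D=0,n=k)\,g(X^*_1,\dots,X^*_k)$, where $g$ is symmetric and has conditional mean zero given any one coordinate.
2. $S=1(t=t',n=k)\sum_l g(X^*_l)$, where $\int g\,dF^*=0$.
3. $S=\sum_s g(Y_s)$, where $\int g\,dG=0$. In Design II this may be multiplied by $1(t=t',D=d)$.

Form 1 changes no marginal distribution. Form 2 changes the FP marginal in the same way for every $D$. Form 3 changes the TP marginal in the same way for every $n$. Thus $\mathbf{B}_2$ is preserved, and so is $\mathbf{B}_3$ in Design I. Finitely many of these perturbations can be made together, so the resulting tangent set is linear.

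Let $h$ be a square-integrable, mean-zero function of the observed data that is orthogonal to this set. We show that $h=0$. Fix any value of $t$ in Design II, and take $t=1$ in Design I. Put $\alpha_d=P(D=d\mid t)$ and $\beta_k=P(n=k\mid t)$.

**Reduction to a recurrence.** On $\{N=k\}$, $h$ is a symmetric function of the scores $x_1,\dots,x_k$. Form 1 and the Hoeffding decomposition under $F^*$ give
$$
h=c_k+\sum_{l=1}^k a_k(x_l),\qquad \int a_k\,dF^*=0.
$$
This holds almost surely, because $G$ and $F^*$ have the same null sets. The configuration $D=1$, $n=k-1$ shows that $a_k\in L^2(G)$. Form 2 now gives, almost everywhere,
$$
\sum_{d=0}^t\alpha_d\,a_{k+d}=0,\qquad k\ge1. \tag{9}
$$
Perturbing the laws of $t$ and $n$ gives $E(h\mid t,n)=0$.

**Design I.** By (9), $a_k=u_0^{k-1}a_1$. Since $h$ does not depend on $t$, this representation holds for all subjects. Form 3 gives
$$
0=E(hS)=E(Du_0^{N-1})\int a_1g\,dG=\pi_1p\,\varphi_1(u_0)\int a_1g\,dG .
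$$
Thus $a_1$ is constant, and it is zero by its centering.

Now $E(h\mid t=1,n=k)=0$ reads $(1-p)c_k+pc_{k+1}=0$, so $h=c_0u_0^N$. By (6), the derivative of $E(u^N)$ with respect to $p$, at $u=u_0$, is $\pi_1(u_0-1)\varphi_1(u_0)\ne0$. Orthogonality to the perturbation of $p$ gives $c_0=0$.

**Design II.** The solutions of (9) form a $t$-dimensional space of sequences. The shift $\sigma$ acts on this space, and its eigenvalues are the zeros of $Q_t$. In particular $|a_k|\le Cr^k\sum_{l\le t}|a_l|$, which justifies the sums below.

Form 3 shows that $\sum_k\beta_ka_{d+k}$ is constant for each $d=1,\dots,t$. Integration against $F^*$ shows that each constant is zero. Thus $\varphi_t(\sigma)a$ solves (9) and its first $t$ terms vanish, so it is the zero sequence. The eigenvalues of $\varphi_t(\sigma)$ are the values of $\varphi_t$ at the zeros of $Q_t$, and these are nonzero by $\mathbf{B}_5$. Hence $a=0$.

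Perturbing the law of $D$ gives $E(h\mid t,D)=0$. We therefore have $\sum_d\alpha_dc_{k+d}=0$ for $k\ge0$, and $\sum_k\beta_kc_{d+k}=0$ for $0\le d\le t$. The same argument gives $c=0$.

**The variance.** In Design I, integration by parts in (3) gives $I(-\infty)=-p^2u_0^N/\Psi'(u_0)$. Its variance is $p^4\Psi(u_0^2)/\Psi'(u_0)^2$. Under the IDCA model,
$$
\Psi'(u_0)=\pi_1p\,e^{-\lambda_2/p},\qquad
\Psi(u_0^2)=e^{\lambda_2(1/p^2-2/p)}\,E\left\{\Big(\frac{1-p}{p}\Big)^t\right\}.
$$
This gives (4). ∎

### Appendix D. Proof of Theorem 4

**Upper bound.** Constants depend only on $(p_0,\tau,\kappa)$. For a law in $\mathcal M$, (6) becomes
$$
\begin{aligned}
\Psi(1-z)&=E\{(1-pz)^te^{-\Lambda z}\},\\
\Phi(1-z,\zeta)&=E\big[\{t\,LLF(\zeta)(1-pz)^{t-1}+\Lambda(\zeta)(1-pz)^t\}e^{-\Lambda z}\big].
\end{aligned}\tag{10}
$$
These formulas extend both functions analytically to $\operatorname{Re}z>0$.

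We use a minimum distance estimator. Because score distributions are continuous, $\mathcal M$ is separable under $d$. Let $\tilde P$ be the first member of a fixed dense sequence whose distance from $\hat P$ is within $1/K_1$ of the infimum. Let $\widetilde{LLF}$ and $\tilde p$ be its parameters. Then
$$
d(\tilde P,P)\le\epsilon:=2d(\hat P,P)+1/K_1\in[1/K_1,3].
$$

Let $\Delta$ be either $\Psi-\tilde\Psi$ or $\Phi(\cdot,\zeta)-\tilde\Phi(\cdot,\zeta)$. Put
$$
H(w)=\Delta(1-1/w)\,\frac{w^\tau}{(1+w)^{\tau+4}},\qquad \eta=\frac{p_0}{2\log K_1}.
$$
We bound $H$ on two half-planes.

- If $\operatorname{Re}w\ge\eta$, then $|1-p/w|\le\sqrt2\,|1+w|/|w|$ and $\Lambda|e^{-\Lambda/w}|\le|w|^2/\eta$. Hence (10) gives $|H(w)|\le C/\eta$.
- If $\operatorname{Re}w\ge1/2+\eta$, then $u=1-1/w$ satisfies $1-|u|^2=(2\operatorname{Re}w-1)/|w|^2$, so $1-|u|\ge\eta/|w|^2$. Hence (8) gives $|H(w)|\le\epsilon/\eta^2$.

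Hadamard's three-lines theorem now gives
$$
|H(x)|\le C\eta^{-2}\epsilon^{\min\{2(x-\eta),1\}},\qquad p_0\le x\le1.
$$
Since $\epsilon^{-2\eta}\le e$, it follows that
$$
|\Delta(1-1/x)|\le\delta:=C(\log K_1)^2\epsilon^{\min(2p,1)},\qquad p\le x\le1. \tag{11}
$$
If $p_0>1/2$, then $|1-1/x|\le1/p_0-1<1$, and (8) gives (11) with $\delta=C\epsilon$.

Take $x=\max(p,\tilde p)$ and put $\kappa'=\kappa e^{-1/(\kappa p_0)}$. At $u=1-1/x$, the generating function of the law with the larger detection probability vanishes. For the other law, the integrand in the first line of (10) is nonnegative, and its expectation is at least $\kappa'|p-\tilde p|$. Therefore $|p-\tilde p|\le C\delta$.

By (10), $\Phi(1-z,\zeta)$ is Lipschitz in $z\in[1,1/p_0]$, uniformly over $\zeta$ and $\mathcal M$. Also
$$
\Phi(1-1/p,\zeta)=\gamma\,LLF(\zeta),\qquad \gamma=E\{e^{-\Lambda/p}1(t=1)\}\in[\kappa',1].
$$
Together with (11), these facts give $\sup_\zeta|\gamma\,LLF-\tilde\gamma\,\widetilde{LLF}|\le C\delta$. Taking $\zeta=-\infty$ gives $|\gamma-\tilde\gamma|\le C\delta$. Hence $\sup_\zeta|LLF-\widetilde{LLF}|\le C\delta$. Jensen's inequality and (7) prove (a).

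**Lower bound.** Let $t=1$, let $D$ and $n$ be independent, and let all scores be independent draws from one continuous $G$. Then $N$ is sufficient. If $\Lambda$ has Laplace transform $V$ and the detection probability is $p$, then $\Psi(1-z)=(1-pz)V(z)$.

Fix $p\in[p_0,1/2]$. For large $T$, put $a=1/T$, $z_0=1/p$, and
$$
V(z)=\frac12+\frac{a}{2(z+a)},\qquad g(z)=\frac{e^{-T/(z+a)}}{z+a}.
$$
Here $V$ is the transform of an equal mixture of a point mass at zero and an exponential law of rate $a$. Termwise integration shows that $g$ is the transform of $e^{-as}J_0(2\sqrt{Ts})$, where the Bessel function satisfies $|J_0|\le1$. Define
$$
b=\frac{V(z_0)}{g(z_0)},\qquad W=V-bg,\qquad \delta=\frac{pa}{8b},\qquad
\tilde V(z)=V(z)-\frac{\delta z\,W(z)}{1-pz}.
$$
Then $b\asymp e^{pT}$ and $\delta\asymp e^{-pT}/T$.

We first check that $\tilde V$ is the transform of a probability law. The function $W$ is the transform of a signed measure $\nu$. This measure has mass $1/2$ at zero and a density bounded in absolute value by $2be^{-as}$. Since $W(z_0)=0$, Fubini's theorem shows that $W(z)/(z_0-z)$ is the transform of
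$$
s\mapsto\int_{(s,\infty)}e^{-z_0(y-s)}\,\nu(dy),
$$
which is bounded in absolute value by $2pbe^{-as}$. Now
$$
\tilde V=V+\frac\delta pW-\frac\delta{p^2}\,\frac{W}{z_0-z}.
$$
The corresponding measure has mass at least $1/2$ at zero. Its density is at least $(a/2-4b\delta/p)e^{-as}=0$. Its total mass is $\tilde V(0)=1$.

Let $P$ have parameters $(p+\delta,V)$, and let $\tilde P$ have parameters $(p,\tilde V)$. Both belong to $\mathcal M$. Their generating functions differ by
$$
(1-pz)\tilde V(z)-\{1-(p+\delta)z\}V(z)=\frac{pa}{8}\,z\,g(z),\qquad z=1-u.
$$
This difference is analytic for $|u|<1+a$.

On the circle $|u|=R:=1+a/2$, the point $z+a$ lies in the disc with diameter $[0,2+2a]$. Hence $\operatorname{Re}\{1/(z+a)\}\ge1/(2+2a)\ge(1-a)/2$. We also have $|z+a|\ge a/2$ and $|z|\le3$. The difference therefore has modulus at most $e^{-T/2}$ on this circle, and Cauchy's estimate gives
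$$
|\tilde P(N=k)-P(N=k)|\le e^{-T/2}R^{-k}.
$$
Keeping only $D=0$ and the exponential component of $V$ gives $P(N=k)\ge a(1+a)^{-k}/16$. Since $R^2-(1+a)=a^2/4$,
$$
\chi^2(\tilde P\,\|\,P)\le\frac{16e^{-T}}a\sum_{k\ge0}\Big(\frac{1+a}{R^2}\Big)^k\le144\,T^3e^{-T}.
$$

Take $T=\log K_1+4\log\log K_1$. Then $K_1\chi^2\to0$, so the total variation distance between the two sample laws tends to zero. Every estimator of the detection probability thus errs by at least $\delta/2$, with probability at least $1/2-o(1)$, under one of the two laws. Finally,
$$
\delta\asymp K_1^{-p}(\log K_1)^{-4p-1}\ge K_1^{-p}(\log K_1)^{-3}.
$$
The two values of $AUC$ differ by at least $\delta P(m=0)/2$, so the same argument applies to $AUC$. ∎

### Appendix E. Proof of Theorem 5

Let $v:\mathbb R\to(0,1]$ be measurable, and write $\mu(v)=\int v\,d\mu$. For $z\in[0,1]$, the observed law determines
$$
E\prod_{\text{scores }x}\{1-zv(x)\}=(1-\omega)e^{-z\mu_0(v)}+\omega\,e^{-z\mu_1(v)}\,E\big[\{1-zp\,G(v)\}^t\big]. \tag{12}
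$$
The last expectation is a nonconstant polynomial in $z$, because $t\ge1$ and $pG(v)>0$.

Suppose $\mu_0\neq\mu_1$, and take $v$ with $\mu_0(v)\ne\mu_1(v)$. The functions $z^je^{-\theta z}$ are linearly independent for distinct pairs $(j,\theta)$. Any other parameter value with the same observed law therefore has the same two exponents in (12), with the same polynomial coefficients.

The term with a constant coefficient determines $\omega$ and $\mu_0(v)$. The other coefficient is positive for $z<1/\{pG(v)\}$ and vanishes at that point. Its smallest positive zero therefore determines $pG(v)$.

Because $\mu_0-\mu_1$ is a nonzero linear functional, the functions $v$ just used are uniformly dense among measurable functions with values in $[0,1]$. Hence the measures $\mu_0$ and $pG$ are determined. So are
$$
LLF(\zeta)=p\{1-G(\zeta)\},\qquad FPF(\zeta)=1-\exp\{-\mu_0((\zeta,\infty))\}.
$$

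Conversely, suppose $\mu_0=\mu_1$, and choose $p'\in(p,1)$. Retain each lesion independently with probability $p/p'$, and call a subject positive if at least one lesion is retained. Let the reader detect each retained lesion with probability $p'$. The FP process is the same for all subjects, so this is again an IDCA model with bounded lesion number and prevalence in $(0,1)$. It gives the same law of scores, but its LLF curve is multiplied by $p'/p$. ∎
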